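# Sharp Hitting Times for Classical and Quantum Energy Conserving Descent in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Wang, Hayden and Blanchet analyzed stochastic and quantum Energy Conserving Descent (sECD and qECD) on one-dimensional double wells. They bounded the quantum hitting time from above, conjectured a matching lower bound, and left higher dimensions open. We prove the lower bound, after a necessary small repair of the definition, for every positive $C^1$ potential on the line. We then treat tall barriers in every dimension $d\ge2$, for smooth super-quadratic objectives with nondegenerate global minima and any number of local minima. If $\beta$ is the barrier scale and $V_0\ll\beta$ is the under-guessing error, qECD reaches a global minimum from any non-optimal point in time $\Theta(\beta^{-1}\log^2(\beta/V_0))$. With suitably small energy, sECD needs time $O(\log(\beta/V_0))$. We find its exact order for a unique global minimum and for symmetric double wells. Thus the exponential improvement over gradient methods and the further quantum improvement both hold in every fixed dimension.

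## 1 Introduction

**Table 1.** Hitting times for $V=\beta W+V_0$ with fixed shape $W$, as $\Lambda=\frac12\log(\beta/V_0)\to\infty$. The noise parameters are $\lambda_c$ and $\eta$, and $E$ is the classical energy. For $d=1$ the packet width tends to zero first. For $d\ge2$ it is proportional to $\sqrt{V/\beta}$.

| Landscape | sECD | qECD |
|---|---|---|
| $d=1$, symmetric quartic, from [1] | $\asymp(\lambda_c+\sqrt{E/\beta})\Lambda$ | $\lesssim\Lambda^2/\beta$ |
| $d=1$, symmetric quartic, here | as in [1] | $\asymp\Lambda^2/\beta$ |
| $d\ge2$, symmetric double well | $\asymp\eta^2\Lambda$ if $E\lesssim\eta^4V_0$ | $\asymp\Lambda^2/\beta$ |
| $d\ge2$, unique global minimum | $\asymp\eta^2$ if $E\lesssim\eta^4V_0/\Lambda^2$ | $\asymp\Lambda^2/\beta$ |

### 1.1 Background

Noisy gradient descent needs a time exponential in the barrier height to leave a local minimum [4]. Energy Conserving Descent, introduced by De Luca and Silverstein [2] and developed in [3], uses no friction. Given an objective $F$ and a guess $F_0$ for its minimum value, it moves a particle whose mass is proportional to $1/V$, where $V=F-F_0$. The predictions of [2, 3] rest on phase-space volume, which concentrates near the global minimum.

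Sun, Wang, Hayden and Blanchet [1] gave the first hitting time analysis. They considered a double well on the line, with minima $V_1=V(-a)$ and $V_0=V(a)>0$. Their Theorem 3.2 is an exact formula for sECD. Their Theorem 4.1 bounds the qECD hitting time above by a constant times
$$\hbar^{-1}I^2\sqrt{V_0/V_1},\qquad I=\int_{-a}^aV^{-1/2}\,dx .$$
In Section 4.4 they conjecture that this is tight, and note that a proof must control times beyond their semiclassical approximation. In Section 6 they propose the extension to higher dimensions, where their telegraph process and Liouville coordinate are unavailable. We know of no subsequent result on either question.

### 1.2 Main Results and Organization

Section 2 defines the dynamics. Sections 3 and 4 contain three theorems.

- **Theorem 3.1** bounds the sECD hitting time from both sides for all $d\ge2$.
- **Theorem 4.1** determines the order of the qECD hitting time for all $d\ge2$. It needs no symmetry or separability, and no condition on geodesics.
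- **Theorem 4.2** proves the one-dimensional conjecture, with absolute constants and without the double-well or tail assumptions.

Section 5 compares the dynamics, and Section 6 lists what remains open. Longer proofs are in the appendices. As in [1], all results concern continuous evolution time and not query complexity.

Several ideas are borrowed. The classical upper bound uses trial currents, in the spirit of Thomson's principle and the resistivity bounds of Lucas and Hartnoll [5]. The classical lower bounds use perturbed test functions [6]. Passing from quantum dynamics to resolvents is standard in transport theory; see [7]. Using harmonic measure to carry information from below the spectrum into the spectrum comes from work on absolutely continuous spectrum, such as that of Killip [8] and Denisov and Kupin [9]. We also use a Morawetz-type commutator [10] and Kondrat'ev's cylindrical coordinates [11].

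## 2 Preliminaries

Fix a start $x_-$ and a target $x_+\ne x_-$. Let $B_\pm$ be fixed balls centered at these points, with disjoint closures. The detection window $\Gamma\subset B_+$ is a smaller ball centered at $x_+$. The initial state is the unit vector
$$\psi_0(x)\propto\chi^0(x)\exp\big(-|x-x_-|^2/4\sigma^2\big),$$
where $\chi^0\in C_c^\infty(B_-;[0,1])$ is fixed and equals $1$ near $x_-$.

### 2.1 Stochastic ECD (sECD)

For $d\ge2$, sECD [1, Definition 2.2] is the diffusion $(x_t,u_t)\in\mathbb R^d\times\mathbb S^{d-1}$ with generator
$$2\sqrt{V/E}\;u\cdot\nabla_x-\frac{\nabla V}{\sqrt{EV}}\cdot\nabla_u+\frac{\eta^2V}{2E}\Delta_u .\tag{2.1}$$
Here $\nabla_u$ and $\Delta_u$ act on the sphere. We draw $x_0$ from $|\psi_0|^2$, and draw $u_0$ independently and uniformly. The expected time to enter $\Gamma$ is denoted by $T_c$.

### 2.2 Quantum ECD (qECD)

Let $A$ be the Friedrichs extension of $-\nabla\cdot V\nabla$ on $L^2(\mathbb R^d)$. The hitting time of [1, Definition 2.5] is
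$$T_q=\inf_{\tau>0}\frac{\tau^2}{\int_0^\tau P(t)\,dt},\qquad P(t)=\|\mathbf 1_\Gamma e^{-itA}\psi_0\|^2 .\tag{2.2}$$
We set $\hbar=1$. For the equation $i\hbar\,\partial_t\psi=\hbar^2A\psi$, the hitting time is $T_q/\hbar$.

**Remark 2.1.** The cutoff $\chi^0$ does not appear in [1], but some repair is needed. An uncut Gaussian has $P(0)>0$, so letting $\tau\to0$ makes (2.2) vanish.

The cutoff changes the state by $O(e^{-c/\sigma^2})$ in norm. It therefore changes $\tau^{-1}(\int_0^\tau P)^{1/2}$ by $O(\tau^{-1/2}e^{-c/\sigma^2})$. Hence the lower bound in Theorem 4.2 also holds for the uncut Gaussian, provided trials shorter than a fixed power of $\sigma$ are excluded.

### 2.3 Assumptions and Notations

For $d\ge2$ we take $V=\beta W+V_0$, where $W\ge0$ is a fixed smooth function satisfying two conditions.

- The zero set $Z$ of $W$ is finite and contains $x_+$, and $\nabla^2W$ is positive definite on $Z$.
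- For some $p>2$, we have $x\cdot\nabla W\ge pW$ for all large $|x|$. In particular $W\gtrsim|x|^p$ there.

The other critical points of $W$ are unrestricted. We take $B_\pm$ small enough that their closures meet $Z$ at most in their centers. Put
$$\varepsilon=\sqrt{V_0/\beta},\qquad\Lambda=\log(1/\varepsilon),\qquad U=V/\beta=W+\varepsilon^2 .$$
For a fixed $\alpha>0$, the packet has width $\sigma=\alpha\sqrt{U(x_-)}$ and the window has radius $\alpha\sqrt{U(x_+)}=\alpha\varepsilon$. Points of $\Gamma$ are thus within $O(V_0)$ of optimal. For symmetric wells, this is the scaling used in the fixed-$V_0$ simulation of [1].

We always assume that $\varepsilon$ is sufficiently small. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,W,\alpha,B_\pm,\chi^0$. They do not depend on $\beta,V_0,E,\eta$.

When working near a point of $Z$, we move it to the origin and write $r=|x|$. For small $r$,
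$$U\asymp r^2+\varepsilon^2,\qquad|\nabla U|\lesssim r,\qquad2U-x\cdot\nabla U=2\varepsilon^2+O(r^3).\tag{2.3}$$

We use three smooth radial cutoffs with values in $[0,1]$.

- $\chi_\rho(x)=\chi_1(x/\rho)$ equals $1$ for $r\le\rho$ and $0$ for $r\ge2\rho$.
- $\xi$ equals $1$ for $r\le\varepsilon^{2/3}$ and $0$ for $r\ge\varepsilon^{1/3}$.
- $\theta$ equals $1$ for $r\le\varepsilon^{1/3}$ and $0$ for $r\ge\varepsilon^{1/6}$.

The last two are fixed functions of $(\log r)/\Lambda$, so
$$r|\xi'|+r^2|\xi''|+r|\theta'|\lesssim1/\Lambda.\tag{2.4}$$

## 3 Analyzing Stochastic ECD

### 3.1 Setup and Main Result

**Theorem 3.1 (Classical hitting time).** Let $d\ge2$, under the assumptions of Section 2.3. For all $E,\eta>0$ the following hold.

1. For every start $x_-$,
$$\eta^2\lesssim T_c\lesssim\Big(\eta^2+\frac{E}{\eta^2V_0}\Big)\Lambda .$$
2. If $Z=\{x_+\}$, then $T_c\lesssim\eta^2+E\Lambda^2/(\eta^2V_0)$.
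3. If $x_-\in Z$ and $16E\Lambda^4\le\eta^4\beta$, then $T_c\gtrsim\eta^2\Lambda$.

The generator (2.1) equals $2\sqrt{\beta/E}\,L$, where
$$L=X+\gamma U\Delta_u,\qquad X=\sqrt U\,u\cdot\nabla_x-\nabla\sqrt U\cdot\nabla_u,\qquad\gamma=\frac{\eta^2}4\sqrt{\beta/E}.$$
Let $S$ be the hitting time of $\Gamma$ for the process generated by $L$. Then
$$T_c=\frac{\eta^2}{8\gamma}\,\mathbb E S,\qquad\gamma^2\varepsilon^2=\frac{\eta^4V_0}{16E}.\tag{3.1}$$

### 3.2 Currents and Test Functions

Let $d\mathfrak m=U^{-d/2}dx\,du$, where $du$ is the uniform probability measure. For a vector field $b(x)$ and a function $\phi(x)$, define
$$F_b=\frac{b\cdot u}{\sqrt U},\qquad\Phi_\phi=(d-1)\gamma\phi+F_{\nabla\phi}.$$

**Lemma 3.2.** The field $X$ is divergence-free with respect to $\mathfrak m$. Moreover,
$$XF_b=u^\top(\nabla b)u-\frac{b\cdot\nabla U}{2U},\qquad L\Phi_\phi=u^\top(\nabla^2\phi)u-\frac{\nabla\phi\cdot\nabla U}{2U}.$$

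This already controls the tails. Fix a smooth $\phi_\infty\ge0$ that vanishes on a ball containing $Z$ and $B_-$, and equals $|x|^2/2$ far away. The tail condition gives a fixed $\ell\in C_c^\infty(\mathbb R^d;[0,1])$ with
$$L\Phi_{\phi_\infty}\le C\ell-c .$$
Also $\Phi_{\phi_\infty}\ge-C$, and $\Phi_{\phi_\infty}\to\infty$ as $|x|\to\infty$. So the process does not explode, and Dynkin's formula with localization gives
$$\mathbb ES\lesssim1+\mathbb E\int_0^S\ell(x_t)\,dt.\tag{3.2}$$

### 3.3 Transition and Hitting Times

Fix a large ball containing $Z$, $B_-$ and the support of $\ell$. Fix a small $r_0$, let $r_i=2^{-i}r_0$, and let $N$ be the first index with $r_N\le\alpha\varepsilon/2$. We divide the large ball into *cells*:

- the *core* $\{r<r_N\}$ around each point of $Z$, of scale $r_N$;
- the shells $\{r_{i+1}\le r<r_i\}$, $0\le i<N$, around each point of $Z$, of scale $r_i$;
- the remaining connected region, of scale $1$.

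There are $O(\Lambda)$ cells. A cell $Q$ of scale $r_Q$ satisfies $U\asymp r_Q^2$ and $\mathfrak m(Q)\asymp1$, where we identify $Q$ with $Q\times\mathbb S^{d-1}$.

Choose $k\in C_c^\infty(\Gamma;[0,1])$ equal to $1$ on the core at $x_+$. For $0<\delta\le1$, set
$$h(x,u)=\mathbb E_{x,u}\int_0^\infty e^{-\delta t-\int_0^tk(x_s)ds}\,\ell(x_t)\,dt,\qquad\mathcal D=\int\big((\delta+k)h^2+\gamma U|\nabla_uh|^2\big)\,d\mathfrak m .$$
Write $h_Q$ for the $\mathfrak m$-average of $h$ over $Q$.

**Lemma 3.3.** We have $\mathcal D=\int\ell h\,d\mathfrak m<\infty$. For adjacent cells $Q,Q'$, uniformly in $\delta$,
$$|h_Q-h_{Q'}|\lesssim\Big(\sqrt\gamma\,r_Q+\frac1{\sqrt\gamma\,r_Q}\Big)\sqrt{\mathcal D}.$$

Both terms sum geometrically along a chain of cells, which gives the upper bounds. The logarithmic lower bound comes from the following test function.

**Lemma 3.4.** Suppose $x_-=0\in Z$ and $\gamma\ge\Lambda^2$. There are a fixed ball $\{r\le r_*\}\subset B_-$ and a function $\Psi(x,u)$ on it, $C^1$ in $x$ and smooth in $u$, such that
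$$L\Psi\le C/\Lambda,\qquad\inf_{r=r_*}\Psi-\sup_{r\le r_*/2}\Psi\gtrsim\gamma .$$

Appendix A proves these lemmas and Theorem 3.1.

## 4 Analyzing Quantum ECD

### 4.1 Setup and Main Results

**Theorem 4.1 (Quantum hitting time, $d\ge2$).** Under the assumptions of Section 2.3, suppose that either

- $x_-\notin Z$, for instance a non-global local minimum, or
- $x_-\in Z$, and $\nabla^2W(x_-)$ and $\nabla^2W(x_+)$ have the same eigenvalues, with multiplicity.

Then
$$T_q\asymp\frac1\beta\log^2\frac{\beta}{V_0}.$$
The lower bound does not need the condition on the Hessians.

**Theorem 4.2 (Quantum hitting time, $d=1$).** There are absolute constants $c,C>0$ with the following property. Let $V\in C^1(\mathbb R)$ be positive, and take $x_\pm=\pm a$ and $\Gamma=(a-\sigma,a+\sigma)$. Put $V_0=V(a)$, $V_1=V(-a)$ and $I=\int_{-a}^aV^{-1/2}$. Then
$$c\,I^2\sqrt{V_0/V_1}\le\liminf_{\sigma\to0}T_q\le\limsup_{\sigma\to0}T_q\le C\,I^2\sqrt{V_0/V_1}.$$

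The upper bound in Theorem 4.2 is that of [1]. We include a proof because our hypotheses are weaker and our initial state is cut off.

The picture behind Theorem 4.1 is as follows. In the metric $dx^2/U$, a neighborhood of $x_+$ is a tube of length $\asymp\Lambda$, with $\Gamma$ at its closed end. A constant fraction of the state travels down the tube and spends time of order one in $\Gamma$, in units of $1/\beta$. The difficulty is to show that interference in the rest of the landscape cannot suppress this fraction. We use positivity at energy zero, and then analyticity in the energy.

### 4.2 Energy-domain Analysis

We begin with two standard facts. The first applies to any self-adjoint operator in place of $A$.

**Lemma 4.3.** Let $\Sigma(s)=\int_{\mathbb R}\|\mathbf 1_\Gamma(A-\lambda-is)^{-1}\psi_0\|^2d\lambda$. Then
$$\frac1\pi\sup_{s>0}s^2\Sigma(s)\le\frac1{T_q}\le\frac{e^2}{2\pi}\sup_{s>0}s^2\Sigma(s).$$

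**Lemma 4.4.** Let $\Omega$ be a polygon or a half-plane. Let $Y$ be bounded and analytic on $\Omega$, and continuous on its closure. Let $\mathfrak h$ be harmonic measure seen from $z_0\in\Omega$. If $J\subset\partial\Omega$ is a segment and $|Y|\le M$ on $\partial\Omega\setminus J$, then
$$\int_J|Y|^2d\mathfrak h\ge\mathfrak h(J)\,M^2\big(|Y(z_0)|/M\big)^{2/\mathfrak h(J)}.$$

For the rest of this section let $d\ge2$. Put
$$H=A/\beta=-\nabla\cdot U\nabla,\qquad R(z)=(H-z)^{-1}.$$
Let $g\in C_c^\infty(\Gamma)$ be a fixed nonnegative bump, rescaled to width $\varepsilon$, with $\|g\|=1$. Define
$$f(z)=\int g\,R(z)\psi_0\,dx .$$
Set $n=1$ if $x_-\notin Z$, and $n=2$ otherwise.

**Lemma 4.5.** There is $c_0>0$, independent of $\varepsilon$, with $H\ge c_0$. Moreover $f(0)\gtrsim\varepsilon^{nd/2}$.

**Lemma 4.6.** Assume the hypotheses of Theorem 4.1, and decrease $c_0$ if necessary. There are numbers $c_0<\lambda_0<\lambda_1<\lambda_2$, a complex neighborhood $\mathcal N$ of $[0,\lambda_2]$, and an analytic function $\kappa$ on $\mathcal N\setminus[\lambda_0,\infty)$, all independent of $\varepsilon$, with these properties.

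1. $\kappa(0)=d/2$, and $0<\operatorname{Re}\kappa(\lambda+is)\lesssim s$ for $\lambda\in[\lambda_1,\lambda_2]$ and small $s>0$.
2. Let $\Delta(z)=\operatorname{dist}(z,[c_0,\infty))$. Uniformly for $z\in\mathcal N\setminus[c_0,\infty)$ bounded away from $\lambda_0$,
$$|f(z)|\lesssim\Delta(z)^{-3}\,\varepsilon^{n\operatorname{Re}\kappa(z)}.$$

At $z=0$ the two lemmas agree up to a constant factor. This is what makes the final bound sharp.

### 4.3 Time-domain Analysis

The lower bound on $T_q$ needs an estimate that holds at all times.

**Lemma 4.7.** For every start $x_-$ and every $\tau>0$,
$$\int_0^\tau\|\mathbf 1_\Gamma e^{-itH}\psi_0\|^2dt\lesssim\frac{\tau^2}{\Lambda^2}.$$

### 4.4 Hitting Time

*Proof of Theorem 4.1.* The hitting time for $H$ is $\beta T_q$. Lemma 4.7 gives $\beta T_q\gtrsim\Lambda^2$.

For the upper bound, fix a small $\rho<c_0/2$. Let $\Omega\subset\mathbb C$ be the interior of the arch
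$$\big([-\rho,\rho]\times[-\rho,2\rho]\big)\cup\big([-\rho,\lambda_2]\times[\rho,2\rho]\big)\cup\big([\lambda_1,\lambda_2]\times[0,2\rho]\big).$$
It contains $0$, and its closure meets $[c_0,\infty)$ exactly in $J=[\lambda_1,\lambda_2]$. Take $s=1/\Lambda$, so that $\overline\Omega+is\subset\mathcal N$, and define
$$Y(z)=(z-\lambda_1)^3(z-\lambda_2)^3\,f(z+is)\,\varepsilon^{-n\kappa(z+is)} .$$
This function is analytic near $\overline\Omega$ and has three properties.

- By Lemma 4.6(2), $|Y|\lesssim1$ on $\partial\Omega\setminus J$. Indeed, $\Delta(z+is)\ge|z-\lambda_j|$ on the vertical side ending at $\lambda_j$, for $j=1,2$. On the other sides, $\Delta(z+is)\gtrsim1$.
- By Lemma 4.5, $|Y(-is)|\gtrsim1$.
- By Lemma 4.6(1) and $s\Lambda=1$, we have $|Y(\lambda)|\lesssim|f(\lambda+is)|$ on $J$.

The point $z_0=-is$ stays in a compact subset of $\Omega$, so $\mathfrak h(J)\gtrsim1$. Comparison with the larger domain $\mathbb C\setminus[c_0,\infty)$ shows that $d\mathfrak h\lesssim d\lambda$ on $J$. Lemma 4.4 now gives
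$$\int_J\|\mathbf 1_\Gamma R(\lambda+is)\psi_0\|^2d\lambda\ge\int_J|f(\lambda+is)|^2d\lambda\gtrsim1 .$$
By Lemma 4.3 applied to $H$, we get $\beta T_q\lesssim s^{-2}=\Lambda^2$. ∎

The lemmas are proved in Appendices B and C, and Theorem 4.2 in Appendix D.

## 5 Case Study Comparison

### 5.1 The Quartic Double Well

On the line, [1] studies $V=\omega^2(x^2-a^2)^2/8a^2+V_0$, with $\beta=a^2\omega^2/8$. As computed there, $I\asymp\omega^{-1}\log(\beta/V_0)$ for $V_0\le\beta/2$, and $I\asymp a/\sqrt{V_0}$ for $V_0\ge\beta/2$. By Theorem 4.2, both quantum entries of [1, Table 1] therefore have the exact order in $a$, $\omega$ and $V_0$.

In $\mathbb R^d$, take $W=|x-e_1|^2|x+e_1|^2$ and $x_\pm=\pm e_1$. On the first axis this gives the same quartic, with $a=1$. Theorems 3.1 and 4.1 yield the following.

**Corollary 5.1.** For this $W$, every $d\ge2$, and fixed $V_0,E,\eta$, as $\beta\to\infty$,
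$$T_c\asymp\log\beta,\qquad T_q\asymp\frac{\log^2\beta}{\beta},\qquad\frac{T_c}{T_q}\asymp\frac{\beta}{\log\beta}.$$
Here the constants also depend on $V_0,E,\eta$.

### 5.2 General Landscapes

Let $x_-$ be a nondegenerate, non-global local minimum of any admissible $W$. Started there, the diffusion $dx=-\nabla V\,dt+\sqrt s\,dB$ with fixed $s$ needs expected time $e^{\Omega(\beta)}$ to escape [4]. For ECD, Theorems 3.1 and 4.1 give the following.

**Corollary 5.2.** If $E\lesssim\eta^4V_0$, then $T_c\lesssim\eta^2\log(\beta/V_0)$. For every energy $E$,
$$T_c/T_q\gtrsim\eta^2\beta/\log^2(\beta/V_0).$$

## 6 Future Directions

**Landscapes.** For $d\ge2$ we have not treated $V_0\gtrsim\beta$. The quantum upper bound remains open for a start at a second global minimum with a different Hessian spectrum. Our classical bounds do not match at large $E$.

**Algorithms.** Our constants depend on $d$ and $W$, and we make no claim that they are polynomial in $d$. The factor $1/\beta$ in $T_q$ comes from the size of the Hamiltonian. A comparison of query complexities would also have to account for the cost of simulating it.

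## A Proofs of Results in Section 3

*Proof of Lemma 3.2.* The tangential part of a constant vector $v$ has spherical divergence $-(d-1)u\cdot v$. So the divergence of $U^{-d/2}X$ is
$$u\cdot\nabla U^{(1-d)/2}+(d-1)U^{-d/2}\,u\cdot\nabla\sqrt U=0 .$$
Next,
$$XF_b=u^\top(\nabla b)u-\frac{(b\cdot u)(u\cdot\nabla\sqrt U)}{\sqrt U}-\frac{\nabla\sqrt U\cdot(b-(b\cdot u)u)}{\sqrt U},$$
which simplifies to the stated formula. Finally, $\Delta_uF_b=-(d-1)F_b$. Hence $\gamma U\Delta_uF_{\nabla\phi}$ cancels $(d-1)\gamma X\phi$, and $L\Phi_\phi=XF_{\nabla\phi}$. ∎

*Proof of Lemma 3.3.* The function $h$ is bounded by $1/\delta$. By the Feynman–Kac formula it solves
$$(\delta+k-L)h=\ell\tag{A.1}$$
in distributions. The fields tangent to the sphere, their brackets with $X$, and $X$ itself span every tangent space. By Hörmander's theorem [12], $h$ has a smooth version.

Multiply (A.1) by $\chi_Rh$ and integrate against $\mathfrak m$. The transport term equals $\frac12\int h^2X\chi_R\,d\mathfrak m$. This is $O(\delta^{-2}R^{(d-1)(1-p/2)})$, which tends to zero as $R\to\infty$. Hence $\mathcal D=\int\ell h\,d\mathfrak m$.

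Now let $r=r_Q$ and $\varrho=\mathbf 1_Q/\mathfrak m(Q)-\mathbf 1_{Q'}/\mathfrak m(Q')$. We use Bogovskiĭ's theorem [13]: on a bounded connected Lipschitz domain, each mean-zero $L^2$ function is the divergence of an $H^1_0$ field, with a linear bound on the norms.

Up to translation and scaling, $Q\cup Q'$ is one of finitely many such domains. This uses $d\ge2$. So there is an $H_0^1$ field $j$ on $Q\cup Q'$ with
$$\operatorname{div}j=d\,\varrho\,U^{-d/2},\qquad r^{-1}\|j\|_2+\|\nabla j\|_2\lesssim r^{-d/2}.$$
Put $b=U^{d/2}j$. Since $U\asymp r^2$ and $|\nabla U|\lesssim r$ on these cells,
$$\int\big(F_b^2+|\nabla_uF_b|^2+|\nabla b|^2\big)\,d\mathfrak m\lesssim1 .$$
By Lemma 3.2, $XF_b=\varrho+\Xi$, where $\Xi=u^\top(\nabla b)u-\frac1d\operatorname{div}b$ has mean zero in $u$.

Test (A.1) against $F_b$. Since $F_b$ is odd in $u$, the term containing $\ell$ vanishes. We obtain
$$h_Q-h_{Q'}=-\int h\,\Xi\,d\mathfrak m-\gamma\int U\,\nabla_uh\cdot\nabla_uF_b\,d\mathfrak m-\int(\delta+k)hF_b\,d\mathfrak m .$$
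By the Poincaré inequality on the sphere, the first term is $O(\sqrt{\mathcal D}/(\sqrt\gamma r))$. By Cauchy–Schwarz, the second is $O(\sqrt\gamma\,r\sqrt{\mathcal D})$ and the third is $O(\sqrt{\mathcal D})$. The third bound is at most the sum of the other two. ∎

*Proof of Lemma 3.4.* Write $v=u\cdot x/r$. Let $\phi_1$ be radial, with $\phi_1(0)=0$ and $\nabla\phi_1=(1-\xi)x$. Let $\phi_2=r^3/3$. On the support of $1-\xi$ we have $\varepsilon^2/U\lesssim\varepsilon^{2/3}$. So Lemma 3.2, (2.3) and (2.4) give, for small $r$,
$$L\Phi_{\phi_1}=(1-\xi)\Big(\frac{\varepsilon^2}U+O(r)\Big)-r\xi'v^2\le C_1r+\frac C\Lambda,$$
$$L\Phi_{\phi_2}=r\Big(\frac{\varepsilon^2}U+O(r)\Big)+rv^2\ge rv^2-Cr^2 .$$

To replace $v^2$ by its average, set
$$G=\frac{(1-\chi_{1/\Lambda})\,r\,(v^2-1/d)}{2d\,\gamma U}.$$
Since $\Delta_u(v^2-1/d)=-2d(v^2-1/d)$, we have
$$\gamma U\Delta_uG=-(1-\chi_{1/\Lambda})\,r\,(v^2-1/d).$$
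The function $G$ is supported in $r\ge1/\Lambda$, where $|G|+|XG|\lesssim1/(\gamma r)\le1/\Lambda$. Hence, for $r\le r_*$ with $r_*$ small and fixed,
$$L(\Phi_{\phi_2}+G)\ge\frac rd-Cr^2-\frac C\Lambda\ge\frac r{2d}-\frac C\Lambda .$$

Thus $\Psi=\Phi_{\phi_1}-2dC_1(\Phi_{\phi_2}+G)$ satisfies $L\Psi\le C/\Lambda$. Uniformly on the ball, as $\varepsilon\to0$,
$$\frac{\Psi}{(d-1)\gamma}=\frac{r^2}2-\frac{2dC_1}{3}r^3+o(1).$$
Decreasing $r_*$ gives the second claim. ∎

*Proof of Theorem 3.1.* **Upper bounds.** On the core at $x_+$ we have $k=1$, so the average of $h$ there is $O(\sqrt{\mathcal D})$. Join any cell to this core by the shortest chain of adjacent cells. Summing Lemma 3.3 along the chain gives
$$\max_Qh_Q\lesssim K\sqrt{\mathcal D},\qquad K=\sqrt\gamma+\frac1{\sqrt\gamma\,\varepsilon}\ge1 .$$
On the other hand, $\mathcal D=\int\ell h\,d\mathfrak m\lesssim\sum_Qh_Q$. Hence $\sqrt{\mathcal D}\lesssim K\Lambda$, and $\max_Qh_Q\lesssim K^2\Lambda$.

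Our choice of $\sigma$ gives $\sum_Q\sup_Q|\psi_0|^2U^{d/2}\lesssim1$. Since $h\ge0$,
$$\mathbb E\,h(x_0,u_0)\lesssim\max_Qh_Q\lesssim K^2\Lambda .$$
Before time $S$ we have $k(x_t)=0$. Letting $\delta\to0$ and using (3.2), we get $\mathbb ES\lesssim K^2\Lambda$. By (3.1), this is the upper bound in part 1.

If $Z=\{x_+\}$, the chain from $Q$ uses only cells of scale at most $r_Q$. So
$$h_Q\lesssim\Big(\sqrt\gamma\,r_Q+\frac1{\sqrt\gamma\,\varepsilon}\Big)\sqrt{\mathcal D}.$$
Summing over $Q$ gives $\sqrt{\mathcal D}\lesssim\sqrt\gamma+\Lambda/(\sqrt\gamma\,\varepsilon)$. Therefore $\mathbb ES\lesssim\gamma+\Lambda^2/(\gamma\varepsilon^2)$, which is part 2.

**Lower bounds.** Fix $\phi\in C_c^\infty(B_+)$ equal to $1$ near $x_+$. Then $|L\Phi_\phi|\lesssim1$. Also $\Phi_\phi$ equals $0$ on $B_-$ and $(d-1)\gamma$ on $\Gamma$. Dynkin's formula gives $\mathbb ES\gtrsim\gamma$, which completes part 1.

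The hypothesis of part 3 says that $\gamma\ge\Lambda^2$. With probability at least $1/2$, the process starts within $r_*/2$ of $x_-$. By Lemma 3.4 and Dynkin's formula, its expected time to reach distance $r_*$ is then at least $c\gamma\Lambda$. Now apply (3.1). ∎

## B Proofs of Results in Section 4.2

*Proof of Lemma 4.3.* Let $N(t)=\int_0^tP$. For $\operatorname{Im}z>0$ we have $(A-z)^{-1}=i\int_0^\infty e^{izt}e^{-itA}dt$. Plancherel's theorem gives
$$\Sigma(s)=2\pi\int_0^\infty e^{-2st}P(t)\,dt=4\pi s\int_0^\infty e^{-2st}N(t)\,dt .$$
Inserting $N(t)\le t^2/T_q$ proves the first inequality. The second follows from $N(1/s)\le e^2\Sigma(s)/2\pi$. ∎

*Proof of Lemma 4.4.* By subharmonicity and then Jensen's inequality,
$$\log\frac{|Y(z_0)|^2}{M^2}\le\int_J\log\frac{|Y|^2}{M^2}\,d\mathfrak h\le\mathfrak h(J)\log\Big(\frac1{\mathfrak h(J)}\int_J\frac{|Y|^2}{M^2}\,d\mathfrak h\Big).$$
Rearranging gives the claim. ∎

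*Proof of Lemma 4.5.* For $d\ge2$, any constant vector $v$ agrees near the origin with a compactly supported divergence-free field. One such field has components
$$\frac1{d-1}\sum_j\partial_j\big(\chi_\rho\,(v_ix_j-v_jx_i)\big).$$
Adding translates of such fields to the field $x$, we obtain a smooth $b$ with $\operatorname{div}b=d$ that vanishes on $Z$. By the assumptions on $W$, we have $|b|\lesssim\sqrt W$. For $\psi\in C_c^\infty$,
$$d\|\psi\|^2=-2\operatorname{Re}\int\bar\psi\,b\cdot\nabla\psi\lesssim\|\psi\|\,\|\sqrt U\nabla\psi\| .$$
Thus $H\ge c_0$.

Let $G(x,x')$ be the positive kernel of $H^{-1}$. Apply the minimum principle in each variable. The minimum of $G$ on $\overline B_+\times\overline B_-$ is then attained on $\partial B_+\times\partial B_-$.

Choose a fixed smooth, bounded, connected domain that contains both spheres and whose closure avoids $Z$. On this domain $U\asymp1$, and $G$ dominates the Dirichlet Green function of $H$. By [14], that Green function is comparable on compact subsets to the one for the Laplacian. The constants depend only on the sets and the ellipticity bounds.

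So $G\gtrsim1$ on $B_+\times B_-$. Since $g,\psi_0\ge0$,
$$f(0)\gtrsim\|g\|_1\|\psi_0\|_1\asymp\varepsilon^{nd/2}.\qquad∎$$

*Proof of Lemma 4.6.* Place $x_+$ at the origin. Let $q(x)=r^2w(x/r)$ be the quadratic part of $W$, and let $H_q=-\nabla\cdot q\nabla$.

**Step 1: the exponent.** Put $y=\log r$. Multiplication by $r^{d/2}$ identifies $L^2(\mathbb R^d)$ with $L^2(\mathbb R\times\mathbb S^{d-1})$. In these coordinates,
$$H_q-z=w\big(-\partial_y^2+M(z)\big),\qquad M(z)=-\frac1w\operatorname{div}_{\mathbb S}(w\nabla_{\mathbb S})+\frac{d^2}4-\frac zw .$$
For real $z$, the operator $M(z)$ is self-adjoint on $L^2(\mathbb S^{d-1},w)$ and has compact resolvent. The sphere is connected, so its two lowest eigenvalues satisfy $m_1(z)<m_2(z)$.

We have $m_1(0)=d^2/4$ and $m_1'\le-1/\max w$. So $m_1$ has a unique zero $\lambda_0>0$. Choose $\lambda_2>\lambda_1>\lambda_0$ so close to $\lambda_0$ that
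$$m_2>\max(m_1,0)\quad\text{on }[0,\lambda_2].\tag{B.1}$$

A simple isolated eigenvalue and its projection depend analytically on a bounded analytic perturbation [15]. Thus $m_1$ and its projection $\Pi(z)$ extend to a thin rectangle $\mathcal N$ around $[0,\lambda_2]$, on which $\operatorname{Re}m_1'\le-c$. On $\mathcal N$ we then have $|m_1(z)|\ge c|z-\lambda_0|$, and $m_1(z)$ is real only for real $z$.

Hence the principal root $\kappa=\sqrt{m_1}$ is analytic on $\mathcal N\setminus[\lambda_0,\infty)$ and has positive real part. Since $m_1\le m_1(\lambda_1)<0$ on $[\lambda_1,\lambda_2]$, part 1 follows. The function $\kappa$ depends only on the eigenvalues of $\nabla^2W(x_+)$. Below we write $\mu=\operatorname{Re}\kappa(z)$.

**Step 2: decay on the cylinder.** Let $\widetilde M=M+K_0\Pi$, where $K_0=\max_{[0,\lambda_2]}(m_2-m_1)$. Then
$$(-\partial_y^2+M)^{-1}=\Pi\,(-\partial_y^2+m_1)^{-1}+(1-\Pi)(-\partial_y^2+\widetilde M)^{-1}.$$
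The first term has kernel $\Pi e^{-\kappa|y-y'|}/2\kappa$.

For the second term, fix $z_*\in[0,\lambda_2]$. By (B.1), choose $\mu_*>0$ with $\max(m_1(z_*),0)<\mu_*^2<m_2(z_*)$. For $z$ near $z_*$ we have $\mu<\mu_*$ and $\operatorname{Re}\widetilde M(z)\ge\mu_*^2+c$. Therefore
$$\|(\zeta^2+\widetilde M(z))^{-1}\|\le\frac1{(\operatorname{Re}\zeta)^2+c}\qquad\text{for }|\operatorname{Im}\zeta|\le\mu_* .$$
Shifting the Fourier contour bounds the kernel by $Ce^{-\mu_*|y-y'|}$.

By compactness we may shrink $\mathcal N$ so that the full kernel is $O(e^{-\mu|y-y'|})$, uniformly for $z$ bounded away from $\lambda_0$.

Write $\|\cdot\|_{0,j}$ and $\|\cdot\|_{2,j}$ for the $L^2$ and $H^2$ norms on the shell $[j,j+1]\times\mathbb S^{d-1}$. Suppose $v\in L^2$ and $(H_q-z)v\in L^2$. Taking Fourier transforms shows that $v$ is given by the inverse above. Interior elliptic estimates then yield
$$\|v\|_{2,j}\lesssim\sum_le^{-\mu|j-l|}\,\|(H_q-z)v\|_{0,l}.\tag{B.2}$$

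**Step 3: the true coefficients.** Let $\varphi\in C_c^\infty(B_+)$ satisfy $|\varphi|\lesssim\varepsilon^{-d/2}e^{-cr^2/\varepsilon^2}$. We claim that there are functions $a_+,e_+$ supported in $B_+$ with
$$R(z)\varphi=a_+-R(z)e_+,\qquad\|e_+\|\lesssim\varepsilon^\mu/\Delta(z).\tag{B.3}$$

Take a large constant $K$. Put $\widehat U=q+\chi_{2/K}(U-q)$, and let $\widehat H$ be the Friedrichs extension of $-\nabla\cdot\widehat U\nabla$. Since $\widehat U\ge q/2$, the argument of Lemma 4.5 with $b=x$ gives $\widehat H\ge c_0$, after decreasing $c_0$. We also arrange $c_0<\lambda_0$.

The function $\widehat v=(\widehat H-z)^{-1}\varphi$ satisfies $\|\widehat v\|+\|\widehat U^{1/2}\nabla\widehat v\|\lesssim1/\Delta(z)$. Set $v=(1-\chi_{K\varepsilon})\widehat v$. Then
$$(H_q-z)v=\varphi_1-(\widehat H-H_q)v,\qquad\varphi_1=(1-\chi_{K\varepsilon})\varphi-[\widehat H,\chi_{K\varepsilon}]\widehat v .$$
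The commutator term is supported where $r\asymp K\varepsilon$, and has norm $O(1/\Delta(z))$. Together with the Gaussian decay of $\varphi$, this gives
$$\sum_le^{\mu l}\|\varphi_1\|_{0,l}\le C_K\,\varepsilon^\mu/\Delta(z).$$

The function $(\widehat H-H_q)v$ is supported on the finite set $\mathcal L$ of shells that meet $\{K\varepsilon\le r\le4/K\}$. On these shells,
$$|\widehat U-q|+r|\nabla(\widehat U-q)|\le C(r^3+\varepsilon^2),$$
with $C$ independent of $K$. Hence
$$\|(\widehat H-H_q)v\|_{0,l}\le b_l\|v\|_{2,l},\qquad b_l=C(e^l+\varepsilon^2e^{-2l}),\qquad\sum_{l\in\mathcal L}b_l\le\frac CK .$$

Let $\mathcal S=\max_{j\in\mathcal L}e^{\mu j}\|v\|_{2,j}$, which is finite. Since $e^{\mu j}e^{-\mu|j-l|}\le e^{\mu l}$, estimate (B.2) gives
$$\mathcal S\le C_K\,\varepsilon^\mu/\Delta(z)+(C/K)\,\mathcal S .$$
Fix $K\ge2C$, large enough that $\{r\le4/K\}\subset B_+$. Then $\mathcal S\lesssim\varepsilon^\mu/\Delta(z)$.

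On the support of $\chi_{1/K}$ we have $\widehat U=U$. So (B.3) holds with
$$a_+=\chi_{1/K}\widehat v,\qquad e_+=[H,\chi_{1/K}]\widehat v-(1-\chi_{1/K})\varphi .$$

**Step 4: conclusion.** The operator $R(z)$ is symmetric for the bilinear pairing $\int v_1v_2\,dx$, and $\|R(z)\|\le1/\Delta(z)$. Apply (B.3) to $\varphi=g$. Since $\psi_0$ vanishes on $B_+$,
$$f(z)=-\int e_+\,R(z)\psi_0\,dx .$$
As $\Delta$ is bounded on $\mathcal N$, this proves part 2 when $n=1$.

When $n=2$, Steps 1–3 apply at $x_-$ with the same $\kappa$ and with $\varphi=\psi_0$. They give $R(z)\psi_0=a_--R(z)e_-$, where $a_-$ is supported in $B_-$. Thus
$$|f(z)|=\Big|\int e_+\,R(z)e_-\,dx\Big|\lesssim\Delta(z)^{-3}\varepsilon^{2\mu}.\qquad∎$$

## C Proof of the Result in Section 4.3

*Proof of Lemma 4.7.* Place $x_+$ at the origin. Write $\mathcal E(v)=\int U|\nabla v|^2$, and put
$$v_j(t)=H^je^{-itH}\psi_0,\qquad j=-1,0,1 .$$
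These functions lie in the domain of every power of $H$, so they are smooth.

We have $\|H^2\psi_0\|\lesssim1$. This is clear if $x_-\notin Z$. If $x_-\in Z$, use the variable $(x-x_-)/\varepsilon$. In it, $U/\varepsilon^2$ and its derivatives have uniform polynomial bounds on the support of $\psi_0$.

Since $H\ge c_0$, it follows that $\|v_j(t)\|+\mathcal E(v_j(t))\lesssim1$ for all $t$.

**Step 1: slow arrival.** By (2.3) and (2.4), $\sqrt U|\nabla\theta|\lesssim1/\Lambda$. Integration by parts gives
$$\mathcal E(\theta v)=\operatorname{Re}\langle\theta v,\theta Hv\rangle+\int U|\nabla\theta|^2|v|^2.\tag{C.1}$$
Initially $\theta v_0=\theta v_1=0$. So (C.1) and $H\ge c_0$ give $\|\theta v_{-1}(0)\|\lesssim1/\Lambda$. Next,
$$\Big|\frac d{dt}\|\theta v_j\|^2\Big|=4\Big|\operatorname{Im}\int U\theta\,\bar v_j\,\nabla\theta\cdot\nabla v_j\Big|\lesssim\frac{\|\theta v_j\|}\Lambda .$$
Therefore
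$$\|\theta v_0(t)\|\lesssim t/\Lambda,\qquad\|\theta v_j(t)\|\lesssim(1+t)/\Lambda\quad(j=-1,0,1).$$
The first bound proves the lemma for $\tau\le1$. The second, with (C.1), gives
$$\mathcal E(\theta v_j(t))\lesssim\min\{1,(1+t)^2/\Lambda^2\},\qquad j=-1,0.\tag{C.2}$$

**Step 2: short stay.** Let $b=\xi x$, and let $v$ be $v_{-1}$ or $v_0$. Put $\mathcal M(t)=\operatorname{Im}\int\bar v\,b\cdot\nabla v$. Then
$$\mathcal M'=2\operatorname{Re}\big\langle Hv,\;b\cdot\nabla v+\tfrac12(\operatorname{div}b)v\big\rangle .$$
Integrating by parts,
$$\mathcal M'=\int\Big(2U\operatorname{Re}\big(\nabla\bar v^\top(\nabla b)\nabla v\big)-(b\cdot\nabla U)|\nabla v|^2+U\operatorname{Re}(v\nabla\bar v)\cdot\nabla\operatorname{div}b\Big).$$

By (2.3), the terms with no derivative on $\xi$ sum to $\int\xi\,(2\varepsilon^2+O(r^3))|\nabla v|^2$. On the support of $\xi$ we have $r^3\lesssim U/\Lambda$ and $\theta=1$. By (2.4), the remaining integrands are $O(\Lambda^{-1})(U|\nabla v|^2+|v|^2)$. Since $\|\theta v\|^2\lesssim\mathcal E(\theta v)$, we obtain
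$$\mathcal M'\ge2\varepsilon^2\|\nabla v\|^2_{L^2(\Gamma)}-\frac C\Lambda\mathcal E(\theta v),\qquad|\mathcal M|\lesssim\mathcal E(\theta v).$$
Integrate in time and use (C.2). For $\tau\ge1$ and $j=-1,0$,
$$\varepsilon^2\int_0^\tau\|\nabla v_j\|^2_{L^2(\Gamma)}dt\lesssim\Big(1+\frac\tau\Lambda\Big)\min\Big\{1,\frac{\tau^2}{\Lambda^2}\Big\}\lesssim\frac{\tau^2}{\Lambda^2}.\tag{C.3}$$

**Step 3: from gradients to mass.** The Poincaré inequality on $\Gamma$ gives
$$\|v_0\|_{L^2(\Gamma)}\lesssim\varepsilon\|\nabla v_0\|_{L^2(\Gamma)}+|\langle g,v_0\rangle| .$$
Since $v_0=Hv_{-1}$ and $U\asymp\varepsilon^2$ on $\Gamma$,
$$|\langle g,v_0\rangle|=\Big|\int U\,\nabla g\cdot\nabla v_{-1}\Big|\lesssim\varepsilon\|\nabla v_{-1}\|_{L^2(\Gamma)} .$$
The lemma now follows from (C.3). ∎

## D Proof of Theorem 4.2

In this appendix $c$ denotes an absolute constant. All $o(1)$ terms refer to $\sigma\to0$ with $V$ fixed. Both $B_-$ and $\Gamma$ lie well inside some fixed compact interval $\mathcal K$. Put
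$$y=\int_{-a}^xV^{-1/2},\qquad b=\frac{\partial_yV}{4V},\qquad\nu=\frac{V_1}{\sigma^2},\qquad\phi(X)=(2\pi)^{-1/4}e^{-X^2/4}.$$
Norms of $b$ are taken over $\mathcal K$, in the variable $y$.

**Step 1: reflection coefficients.** Let $\operatorname{Im}z>0$, and let $k=\sqrt z$ lie in the first quadrant. Constants are not square integrable, so $A$ is in the limit-point case at both ends. By Weyl's theory [16], the equation $-(Vu')'=zu$ has solutions $u_\pm$ that are square integrable at $\pm\infty$ and analytic in $z$. For $x'<x$, the kernel of $(A-z)^{-1}$ is
$$G(x,x')=u_+(x)u_-(x')/\mathcal W,\qquad\mathcal W=V(u_-'u_+-u_-u_+').$$

For a solution $u$, define
$$w=\tfrac12V^{1/4}\Big(u+\frac{u_y}{ik}\Big),\qquad\widetilde w=\tfrac12V^{1/4}\Big(u-\frac{u_y}{ik}\Big).$$
The equation becomes
$$w_y=ikw+b\widetilde w,\qquad\widetilde w_y=-ik\widetilde w+bw.\tag{D.1}$$

Near $+\infty$, $u_+$ agrees with an element of the domain of $A$. So integration by parts gives $-V\bar u_+u_+'=\int_x^\infty(V|u_+'|^2-z|u_+|^2)$. Hence
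$$|w_+|^2-|\widetilde w_+|^2=\operatorname{Re}\frac{V\bar u_+u_+'}{ik}=\operatorname{Im}k\int_x^\infty\Big(\frac{V|u_+'|^2}{|k|^2}+|u_+|^2\Big)>0 .$$
Thus $r_+=\widetilde w_+/w_+$ has modulus less than $1$. By symmetry, so does $r_-=w_-/\widetilde w_-$. Direct computation gives
$$\mathcal W=-2ik\,\widetilde w_-w_+(1-r_-r_+),\qquad\frac{\partial_yw_+}{w_+}=ik+br_+,\qquad\partial_yr_+=-2ikr_++b(1-r_+^2).\tag{D.2}$$

Let $\delta(z)$ be the supremum of $|\int br_+\,dy|$ over subintervals of $\mathcal K$. Clearly $\delta\le\|b\|_1$. The last equation in (D.2) gives $|\int r_+dy|\le(1+\|b\|_1)/|k|$ on each subinterval. Approximating $b$ in $L^1$ by step functions, we see that $\delta(z)\to0$ uniformly as $|z|\to\infty$.

**Step 2: a bound at all energies.** Let $x'<x$ lie in $\mathcal K$, and put $l=y(x)-y(x')$. By (D.2),
$$e^{-l\operatorname{Im}k-\delta}\le|w_+(x)/w_+(x')|\le e^{-l\operatorname{Im}k+\delta}.\tag{D.3}$$
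By (D.1),
$$\partial_y(|w_+|^2-|\widetilde w_+|^2)=-2\operatorname{Im}k\,(|w_+|^2+|\widetilde w_+|^2).$$
Integrate this from $x'$ to $x$ and use (D.3). We get
$$|1-r_-r_+|(x')\ge\tfrac12\big(1-|r_+(x')|^2\big)\ge\tfrac12e^{-2\delta}\big(1-e^{-2l\operatorname{Im}k}\big).$$
Now evaluate $\mathcal W$ at $x'$. Using $\sinh t\ge t$ and $\operatorname{Im}z\le2|k|\operatorname{Im}k$, we obtain
$$(V(x)V(x'))^{1/4}\,|G(x,x')|\le\frac{2e^{3\delta}}{|k|\sinh(l\operatorname{Im}k)}\le\frac{4e^{3\delta}}{l\operatorname{Im}z}.\tag{D.4}$$

**Step 3: the lower bound.** Let $z=\lambda+is$. Since $\psi_0$ vanishes on $\Gamma$, we have there
$$(A-z)^{-1}\psi_0=(z+i\nu)^{-1}(A-z)^{-1}(A+i\nu)\psi_0 .$$
The function $|(A+i\nu)\psi_0|$ is supported in $B_-$ and concentrates at $-a$. Its integral is $(1+o(1))\nu\sqrt\sigma\,\|\phi''-i\phi\|_1$. So (D.4) gives, uniformly in $z$ and $x\in\Gamma$,
$$|(A-z)^{-1}\psi_0(x)|\le(4+o(1))\,\frac{\nu\sqrt\sigma\,\|\phi''-i\phi\|_1}{s\,I\,(V_0V_1)^{1/4}}\cdot\frac{e^{3\delta(z)}}{|z+i\nu|}.$$

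The function $\delta$ is bounded and vanishes at infinity, and $\nu\to\infty$. Hence, uniformly in $s>0$,
$$\int_{\mathbb R}e^{6\delta}|z+i\nu|^{-2}d\lambda\le(\pi+o(1))/\nu .$$
Integrating over $\Gamma$ as well,
$$\sup_{s>0}s^2\Sigma(s)\le(32\pi+o(1))\,\|\phi''-i\phi\|_1^2\;I^{-2}\sqrt{V_1/V_0}.$$
Lemma 4.3 now gives the lower bound, with constant $(4e\|\phi''-i\phi\|_1)^{-2}$.

**Step 4: the upper bound.** Take $s=\sqrt\nu/I$ and $\lambda\in[\nu,2\nu]$. Then $\operatorname{Im}k\le1/(2I)$. Normalize $\widetilde w_-(-a)=1$. By (D.1) and Gronwall's inequality, on $\mathcal K$,
$$V^{1/4}u_-=e^{-iky}+r_-(-a)e^{iky}+O(|y|).$$
Substituting $x=-a+\sigma X$ gives, uniformly in $\lambda$,
$$\int\psi_0u_-\,dx=V_1^{-1/4}\sqrt\sigma\,\Big[(8\pi)^{1/4}e^{-\lambda/\nu}\big(1+r_-(-a)\big)+o(1)\Big].$$

For $x\in\Gamma$, let $Y_x(z)=(1+r_+(x))(1+r_-(-a))$. By (D.3) and the bound $|\mathcal W|\le4|k||w_+(-a)|$,
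$$|(A-z)^{-1}\psi_0(x)|\ge\frac{c\sqrt{\sigma/\nu}}{(V_0V_1)^{1/4}}\big(|Y_x(z)|-o(1)\big).$$

The function $Y_x$ is analytic in the upper half-plane and bounded by $4$. Integrate the last equation in (D.2), and its mirror image for $r_-$, over a fixed length $l_0$ inside $\mathcal K$. For every $z$ in the upper half-plane, this gives
$$|r_+(x)|,\ |r_-(-a)|\le e^{-2l_0\operatorname{Im}k}+\|b\|_\infty/\operatorname{Im}k .$$
So $Y_x(z_0)\to1$ at $z_0=i(s+\nu)$, uniformly in $x\in\Gamma$.

Apply Lemma 4.4 on $\{\operatorname{Im}z>s\}$, with $J=[\nu,2\nu]+is$. Here $\mathfrak h(J)$ is an absolute constant and $d\mathfrak h\le d\lambda/(\pi\nu)$. Therefore $\int_\nu^{2\nu}|Y_x(\lambda+is)|^2d\lambda\ge c\nu$. Integrating over $x\in\Gamma$, for small $\sigma$,
$$s^2\Sigma(s)\ge\frac{c\,s^2\sigma^2}{\sqrt{V_0V_1}}=c\,I^{-2}\sqrt{V_1/V_0}.$$
Lemma 4.3 completes the proof. ∎
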